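# The Price of Dimension-free Sparse Frequency Estimation without Shared Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the empirical distribution of $n$ symbols from $[d]$, at most $s$ of them distinct, when each symbol is held by a client who may send $b$ bits. Chen, Kairouz and Özgür showed that with shared randomness the squared $\ell_2$ error is $O\big(\frac{s}{n2^b}+\frac1n\big)$ for large $n$, whatever the value of $d$. They asked whether private coins can do as well. We prove that in this distribution-free setting they cannot. For every fixed $s\ge3$ and $b$, every non-interactive private-coin scheme has error $\Omega(\log d/n)$, however large $n$ is. When $2^b$ is a large constant multiple of $s$, the optimal $\ell_1$ error is $\Theta(\sqrt{s\log d/n})$.

We then ask how many bits restore the dimension-free rate. For $\log\log d\le s\le\log d$ the answer is $\log s+\log\log\log d\pm O(1)$, and a group testing scheme attains it. For fixed $s\ge3$ the answer is $\log\log\log\log d\pm O_s(1)$. Here the lower bound comes from a Ramsey-type argument, and the optimal scheme replaces group tests by linear orders.

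## 1 Introduction

Estimating an $s$-sparse vector in dimension $d$ usually costs a factor $\log(d/s)$ more than it would if the support were known. Distribution estimation under communication constraints is an exception. Acharya et al. (2021) obtained squared $\ell_2$ error $O\big(\frac{s\log(d/s)}{n\min(2^b,s)}\big)$ from $n$ messages of $b$ bits. Chen et al. (2021) then removed the logarithm for all sufficiently large $n$. Their Theorem 3 extends this to the *distribution-free* setting, where the data are arbitrary and the target is their empirical distribution.

These schemes use randomness shared by the clients and the server, and Chen et al. leave open whether it is needed. For i.i.d. data and $n\to\infty$ it is not, since the possible hash functions can be handed to the clients in rotation. Distribution-free data are different, because a client's symbol may then be correlated with its encoder.

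**Our contributions.** We show that for distribution-free data, dimension-free convergence depends on shared randomness. Once the channels are fixed, a rare symbol can be placed only at those clients whose channels make it resemble the common symbols. We prove that every channel with $2^b$ outputs allows this with a probability that does not depend on $d$. The factor $\log d$ therefore returns, and more samples do not remove it.

More bits do remove it, and very few are needed. Let $b^*(s,d)$ be the least number of bits with which a private-coin scheme reaches error $O(1/n)$. We show that
$$b^*(s,d)=\min\{\log^{(3)}d,\ s+\log^{(4)}d\}\pm O(\log s),$$
where $\log^{(j)}$ is the $j$-fold iterated logarithm. For comparison, using an $s$-disjunct matrix as the channel takes at least $\log\log d$ bits. Table 1 summarizes the bounds.

| | Randomness | Bits for error $O(1/n)$ | Sample size |
|---|---|---|---|
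| Chen et al. (2021) | public | $\lceil\log s\rceil$ | $\mathsf{poly}(s,\log d)$ |
| A. group testing | private | $\log s+\log\log(s\log d)+O(1)$ | $\mathsf{poly}(s,\log d)$ |
| B. linear orders | private | $s+\log^{(4)}d+O(\log s)$ | $\exp(d^{\mathsf{poly}(s)})$ |
| Lower bound | private | $\min\{\log^{(3)}d-\log s,\ s+\log^{(4)}d\}-O(1)$ | any $n\ge(s\log d)^2$ |
| Lower bound, $s\ge\log\log d$ | private | $\log s+\log^{(3)}d-O(1)$ | any $n\ge(s\log d)^2$ |

*Table 1: Non-interactive estimation from distribution-free data.*

**Notation and setup.** Throughout, $3\le s\le\sqrt d$, $k=2^b$, and $\log$ is to base 2. The letters $c,C$ denote positive universal constants that may change from line to line.

Client $i$ holds $x_i\in[d]$, and $x^n$ contains at most $s$ distinct symbols. The empirical distribution is $\pi=\frac1n\sum_ie_{x_i}$, where $e_x$ is a standard basis vector. A non-interactive *private-coin scheme* consists of fixed channels $W_1,\dots,W_n$ from $[d]$ to $[k]$ and an estimator $\hat\pi$. The messages $Y_i\sim W_i(\cdot|x_i)$ are independent, and the server knows who sent each one. We study
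$$r(\ell_2,n,b)=\inf_{W^n,\hat\pi}\ \max_{x^n}\ \mathbb E\|\hat\pi(Y^n)-\pi\|_2^2 .$$
The risk $r(\ell_1,n,b)$ is defined with $\|\cdot\|_1$ in place of $\|\cdot\|_2^2$.

**Related works.** The closest lower bound is due to Acharya and Sun (2019), from whom we take the idea of choosing each client's data according to its channel. They use a linear dependence among $2^b+1$ columns of the channel, which rules out vanishing error when $2^b<s$. Our results concern $2^b\ge s$, where that argument does not apply. The $\ell_1$ lower bounds of Acharya et al. (2021) allow shared randomness, and their dependence on $d$ becomes negligible as $n$ grows.

Our lower bounds involve the probability that a random vector is dominated by the maximum of $m$ independent copies. For 0/1 vectors this is the covering problem of Alon et al. (2020), for which Hunter et al. (2024) proved a lower bound of $2^{-O(k/m)}$. Channels have real entries, and for these the probability can be much smaller. The relevant objects are the suitable families of linear orders of Dushnik (1950). We adapt the pigeonhole argument and Hajnal's construction from Spencer (1971). The exponential growth in $s$ parallels the bound of Kierstead (1996) for such families. We also borrow the use of correlation inequalities in group testing (Aldridge, 2019) and of expanders for $\ell_1$ recovery (Berinde et al., 2008).

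**Organization.** Section 2 states the results and Section 3 derives the lower bounds. Section 4 gives a two-stage scheme built around a localization channel, and Section 5 constructs two such channels. Section 6 lists open problems. Deferred proofs are in Appendix A.

## 2 Main Results

Our first theorem shows that the factor $\log d$ persists at every large sample size.

**Theorem 1.** *Let $n\ge(s\log d)^2$ and $k=2^b$. Then $1+n\,r(\ell_2,n,b)$ is at least each of the following:*

1. *$c\,e^{-28k/s}\log d$, provided $k\le s^2/112$;*
2. *$\frac cs\,2^{-4ks-6\cdot2^{k/2^{s-3}}}\log d$;*
3. *$\frac ck\,(3+\log\log n)^{-k}\log d$.*

The first two bounds do not involve $n$. In particular, no fixed number of bits gives a dimension-free rate, even for $s=3$. The next theorem gives the corresponding schemes.

**Theorem 2.** *Let $k=2^b$.*

1. *If $k\ge Cs$ and $n\ge(s\log d)^C$, then $r(\ell_1,n,b)\le C\sqrt{s\log d/n}$.*
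2. *If $k\ge Cs\log s$ and $n\ge(s\log d)^C$, then $n\,r(\ell_2,n,b)\le C(1+e^{-ck/s}\log d)$.*
3. *If $k\ge Cs2^s\log\log(s\log d)$ and $n\ge\exp(d^{s^C})$, then $n\,r(\ell_2,n,b)\le C$.*

Thus for $Cs\log s\le 2^b\le s^2/112$ and $n\ge(s\log d)^C$,
$$r(\ell_2,n,b)+\frac1n=\Theta\left(\frac{1+e^{-\Theta(2^b/s)}\log d}{n}\right).$$
Up to the constant in the exponent, the coefficient of $\log d$ is the false positive rate of a Bloom filter with $2^b$ cells and $s$ keys (Bloom, 1970).

When $2^b=\Theta(s)$, shared randomness gives $\ell_1$ error $O(\sqrt{s/n})$. Private coins lose exactly the factor that Chen et al. removed.

**Corollary 3 (Rate).** *Fix $\kappa$, and let $Cs\le2^b\le\kappa s$, $d\ge d_0(\kappa)$ and $n\ge(s\log d)^C$. Then*
$$r(\ell_1,n,b)=\Theta_\kappa\left(\sqrt{\frac{s\log d}{n}}\right)\qquad\text{and}\qquad r(\ell_2,n,b)=\Omega_\kappa\left(\frac{\log d}{n}\right).$$

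Now fix any sufficiently large constant $A$. Let $b^*(s,d)$ be the least $b$ for which $\limsup_{n\to\infty}n\,r(\ell_2,n,b)\le A$.

**Corollary 4 (Communication cost).** *For $d\ge d_0(A)$ the following hold.*

1. *$b^*(s,d)=\min\{\log^{(3)}d,\ s+\log^{(4)}d\}\pm O(\log s)$. In particular, $b^*(s,d)=\log^{(4)}d\pm O_s(1)$ for fixed $s$.*
2. *If $s\ge\log\log d$, then*
$$\log s+\log^{(3)}d-O(1)\le b^*(s,d)\le\log s+\log\log(s\log d)+O(1).$$
*The two sides differ by $O(1)$ when $s\le\log d$.*
3. *If $n\,r(\ell_2,n,b)\le A$ for some $n$ with $(s\log d)^2\le n\le d^{\log d}$, then $b\ge\log^{(3)}d-\log^{(4)}d-O(1)$.*

By part 3, group testing is nearly optimal for fixed $s$ at polynomial sample sizes. The fourth logarithm can be reached only with a superpolynomial number of clients.

## 3 Lower Bounds: Hiding Rare Symbols

For a tuple $B=(B_1,\dots,B_m)$ of background symbols, write $W(y|B)=\frac1m\sum_jW(y|B_j)$. We say that $W$ *$\chi$-hides $z$ behind $B$* if
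$$\sum_y\frac{W(y|z)^2}{W(y|B)}\le\chi,$$
with the convention $0/0=0$.

**Lemma 5.** *Let $m,q\ge1$ satisfy $m+q\le s$, and let $\chi\ge q$ and $n\ge(s\log d)^2$. Let $Z,B_1,\dots,B_m$ be i.i.d. uniform on $[d]$. Suppose each $W_i$ $\chi$-hides $Z$ behind $B$ with probability at least $\phi$. Put $\Delta=(q\phi/\chi)\ln d$. If $\Delta\ge C$, then every estimator satisfies*
$$\max_{x^n}\mathbb E\|\hat\pi-\pi\|_2^2\ge\frac{c\Delta}n,\qquad\max_{x^n}\mathbb E\|\hat\pi-\pi\|_1\ge c\sqrt{\frac{q\Delta}n}.$$

It follows that $1+n\max_{x^n}\mathbb E\|\hat\pi-\pi\|_2^2\ge c\Delta$ for every value of $\Delta$.

To apply the lemma we need a reason why *every* channel hides some symbols. If $W(y|z)\le\max_jW(y|B_j)$ for all $y$, then $W(y|z)\le mW(y|B)$, so $z$ is $m$-hidden. We therefore define
$$\phi_m(k)=\inf\ \mathbb P\{U_0\le\max(U_1,\dots,U_m)\text{ in every coordinate}\}.$$
The infimum is over i.i.d. random vectors $U_0,\dots,U_m$ in $\mathbb R^k$ with finite support. Lemma 5 applies to all channels with $\chi=m$ and $\phi=\phi_m(k)$, as long as $q\le m$.

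**Lemma 6.** *Let $m\ge2$.*

1. *If $k\le m^2/28$, then $\phi_m(k)\ge\frac12e^{-14k/m}$.*
2. *For all $k$, $\log(1/\phi_m(k))\le4km+6\cdot2^{k/2^{m-2}}$.*

Taking $m=\lceil s/2\rceil$ and $q=\lfloor s/2\rfloor$ with the first bound proves part 1 of Theorem 1. Taking $m=s-1$ and $q=1$ with the second bound proves part 2.

For part 3 we may assume $k\le n$, since otherwise the claim is trivial. We may also assume that $\hat\pi$ lies in the simplex, so the loss is at most 2. Replace each message by a uniform one with probability $n^{-2}$. This changes the risk by at most $2/n$ and makes every channel entry at least $n^{-3}$.

Assign to an entry $w$ the level $\lfloor\log\log(2/w)\rfloor$. There are at most $L=3+\log\log n$ levels, and entries $w,w'$ of equal level satisfy $w^2/w'\le2$. Two independent uniform symbols have equal levels at all $k$ outputs with probability at least $L^{-k}$. Lemma 5 with $m=q=1$, $\chi=2k$ and $\phi=L^{-k}$ completes the proof of Theorem 1.

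## 4 A Two-stage Private-coin Scheme

Section 3 suggests that a good channel should rarely hide a symbol. We now show that this is also sufficient.

**Definition 7.** A channel $V$ *exposes* $x$ against a set $S$, with parameters $\phi,\omega\in(0,1]$, if some output $y$ satisfies
$$V(y|x)\ge\omega\qquad\text{and}\qquad V(y|z)\le\phi\,V(y|x)^2\ \text{ for all }z\in S.$$
A random channel $V$ is a *$(\phi,\omega)$-filter* if, for every $s$-set $S$ and every $x\notin S$, it exposes $x$ against $S$ with probability at least $1-\phi$.

Like Chen et al., we first localize the support and then estimate on it. The new difficulty is that missed symbols may sit at exactly the clients where they cause the most bias. We handle this by weighting each client's test by how badly conditioned its channel is.

**Encoding.** We describe a random channel $W$. Independent copies are drawn once and then fixed, so the data may depend on them. The channel has three independent ingredients.

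- $V$ is a $(\phi,\omega)$-filter with $k_0$ outputs.
- $H$ hashes each symbol independently and uniformly into each of 32 tables of $64s$ cells. It outputs one of the symbol's 32 cells at random.
- $F$ assigns to each symbol $x$ an independent uniform unit vector $v_x\in\mathbb R^{8s}$. It outputs $(j,\sigma)\in[8s]\times\{\pm1\}$ with probability $(1+\sigma v_{x,j})/(16s)$.

Write $\oplus$ for a mixture with disjoint output alphabets, and set
$$\mathsf{Loc}=\tfrac12V\oplus\tfrac12F,\qquad\mathsf{Est}=\tfrac12H\oplus\tfrac12F,\qquad W=\tfrac12\mathsf{Loc}\oplus\tfrac12\mathsf{Est}.$$
Each client thus picks its stage with a private coin, and $W$ has $k_0+2080s$ outputs.

**Lemma 8.** *Let $S,S'$ be $s$-sets and $T=S\cup S'$. The channel $W$ determines numbers $\Lambda(T)\ge1$, $\Gamma(T)$ and $\beta(S,S')\in\{0,1\}$, and functions $\gamma^T$ and $g^{S,S'}$, with the following properties.*

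1. *$\Lambda$ is nondecreasing in $T$, and $\mathbb E\Lambda^8\le32s$. Also $\Gamma\le32s^2\Lambda$ and $\mathbb E\Gamma^2\le C$. The bit $\beta$ is independent of $\Lambda$, and $\mathbb E\beta\le s\phi$.*
2. *$\gamma^T$ maps outputs of $\mathsf{Est}$ to vectors supported on $T$, with $\|\gamma^T\|_1\le\Gamma(T)$. For $z\in T$, its mean under $\mathsf{Est}(\cdot|z)$ is $e_z$.*
3. *$g^{S,S'}$ is real-valued, vanishes on outputs of $\mathsf{Est}$, and satisfies $|g^{S,S'}|\le s^C\Lambda(T)/\omega$. Under $W(\cdot|z)$ its mean is at least 1 if $z\in S'\setminus S$. If $z\in S$, its mean is 0 and its second moment is at most $s^C\Lambda(T)^2(\phi+\beta)$.*

A subscript $i$ refers to client $i$'s channel. Call client $i$ *tame for $T$* if $\Lambda_i(T)\le n^{1/10}$.

**Lemma 9.** *If $n\ge(s\log d)^C$, the channels can be fixed so that, for all $s$-sets $S,S'$ with $T=S\cup S'$:*

- *(P1) at most $s^Cn^{1/5}\log d$ clients are not tame for $T$;*
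- *(P2) $\sum_{i\text{ tame}}\Gamma_i(T)^2\le Cn$;*
- *(P3) $\sum_{i\text{ tame}}\Lambda_i(T)^4(\phi+\beta_i(S,S'))\le s^C(n\phi+n^{2/5}\log d)$.*

**Decoding.** The server measures the evidence that $S$ misses symbols of $S'$ by
$$G(S,S')=\sum_{i\text{ tame for }S\cup S'}\Lambda_i(S\cup S')\,g_i^{S,S'}(Y_i).$$
It selects an $s$-set $\hat{\mathcal J}$ minimizing $\max_{S'}G(S,S')$ over $S$. Let $I$ be the set of clients that used $\mathsf{Est}$. The output is
$$\hat\pi=\frac2n\sum_{i\in I,\ i\text{ tame for }\hat{\mathcal J}}\gamma_i^{\hat{\mathcal J}}(Y_i).$$

**Lemma 10.** *If $n\ge(s\log d/\omega)^C$, then for all admissible data*
$$n\,\mathbb E\|\hat\pi-\pi\|_2^2\le C+s^C\phi\log d.$$

If all clients use $\mathsf{Est}$ alone, no filter is needed. This gives part 1 of Theorem 2.

**Lemma 11.** *If $n\ge(s\log d)^C$ and client $i$ uses the channel $\mathsf{Est}_i$, then some estimator has $\ell_1$ error at most $C\sqrt{s\log d/n}$.*

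## 5 Private-coin Localization Schemes

By Lemma 10, the dimension-free rate follows from a filter with $\phi\le1/(s^C\log d)$. We give two constructions.

### 5.1 Localization scheme A: group testing

Hash each symbol independently into $t$ tables of $2s$ cells. Let $V(\cdot|x)$ be uniform on the $t$ cells of $x$. In each table, independently, the cell of $x$ avoids the cells of $S$ with probability at least $1/2$. Any such cell exposes $x$. Hence $V$ is a $(2^{-t},1/t)$-filter with $2st$ outputs.

Take $t=\min\{\lfloor k/4s\rfloor,\lceil C\log(s\log d)\rceil\}$. For $k\ge Cs\log s$, the scheme uses at most $k$ outputs. The last term in Lemma 10 is then at most $\max\{e^{-ck/s}\log d,\,1\}$. This proves part 2 of Theorem 2.

### 5.2 Localization scheme B: linear orders

Definition 7 does not require that $S$ never produce the output $y$. It is enough that $S$ produce it far less often than $x$ does. We let each output carry a linear order on hash values, and give it probabilities that fall doubly exponentially along that order. A symbol is then exposed as soon as it precedes all of $S$ in one order.

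Fix an integer $\ell\ge\log s$ and put $\phi=s2^{-\ell}$. Choose $\Sigma\subseteq\{0,1\}^\ell$ so that every assignment of values to at most $s$ coordinates occurs in some member of $\Sigma$. There are at most $(2\ell)^s$ nonempty assignments, and a random string matches each with probability at least $2^{-s}$. By a union bound we can take $|\Sigma|\le\lceil s2^s\ln(2\ell)\rceil$.

Let $h:[d]\to\{0,1\}^\ell$ be a uniformly random function. For $\sigma\in\Sigma$, let $\mathrm{rk}_\sigma(x)\in[2^\ell]$ be the lexicographic rank of the string $h(x)+\sigma \bmod 2$. Define
$$w_1=1/|\Sigma|,\qquad w_{j+1}=\phi w_j^2,\qquad V(\sigma|x)=w_{\mathrm{rk}_\sigma(x)}.$$
The remaining mass of $V(\cdot|x)$ goes to one extra output.

**Lemma 12.** *$V$ is a $(\phi,w_{2^\ell})$-filter.*

*Proof.* With probability at least $1-\phi$ we have $h(x)\notin h(S)$. In that case, for each $z\in S$ mark the first coordinate where $h(z)$ differs from $h(x)$. Some $\sigma\in\Sigma$ agrees with $h(x)$ on all marked coordinates. The string $h(x)+\sigma$ then has a 0 where it first differs from $h(z)+\sigma$. So $\mathrm{rk}_\sigma(x)<\mathrm{rk}_\sigma(z)$, and hence $V(\sigma|z)\le\phi V(\sigma|x)^2$ for every $z\in S$. ∎

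Take $\ell=\lceil\log(s^C\log d)\rceil$, so that the bound in Lemma 10 is a constant. The scheme has $O(s2^s\log\log(s\log d))$ outputs. Moreover $\log(1/w_{2^\ell})\le2^{2^\ell}\log(|\Sigma|/\phi)\le d^{s^C}$. This proves part 3 of Theorem 2.

## 6 Concluding Remarks and Open Problems

For distribution-free data, the non-interactive dimension-free rate of Chen et al. cannot be achieved with private coins and a number of bits that depends only on $s$. For fixed $s\ge3$, and for $\log\log d\le s\le\log d$, we have determined the necessary number of bits up to an additive constant.

Some gaps remain. For $s>\log d$ our bounds on $b^*$ differ by up to $\log\log s+O(1)$ bits. Removing the factor $s^C$ from Lemma 10 would close this gap and give the $\ell_2$ analogue of the upper bound in Corollary 3. For growing $s<\log\log d$ the gap is $O(\log s)$ bits. Finally, our decoders search over all supports, and we do not know whether the same guarantees are possible in polynomial time.

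## Appendix A: Missing Proofs

### Proof of Lemma 5

Since $q\le\chi$, the assumption $\Delta\ge C$ implies that $\phi\ge1/\ln d$ and that $d$ is as large as we need.

**The hard instances.** Given $B$, call $z$ *good* if at least $\phi n/2$ of the channels $\chi$-hide $z$ behind $B$. The expected fraction of channels that hide $Z$ is at least $\phi$. We can therefore fix $B$ with at least $\phi d/2$ good symbols. Since $s\le\sqrt d$, there are disjoint sets $G_1,\dots,G_q$ of good symbols outside $B$, each of size $\lceil d^{1/3}\rceil$. For each $z$ in these sets, fix a set $I_z$ of exactly $N=\lceil\phi n/2\rceil$ clients that hide it.

Let $\alpha^2=\ln d/(100\chi N)$. Then $(q\alpha)^2\le s\ln^2d/(50n)$, so $q\alpha\le1/2$.

Draw $Z_j$ uniformly from $G_j$, independently for $j\in[q]$. Given these, the clients draw their data independently. Client $i$ holds $Z_j$ with probability $\alpha\mathbf 1\{i\in I_{Z_j}\}$, and otherwise holds a uniformly chosen entry of $B$. At most $m+q\le s$ symbols occur.

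**Information bound.** Write $Q_i=W_i(\cdot|B)$. Given $Z_1,\dots,Z_q$, the messages are independent with laws
$$P_i=Q_i+\alpha\sum_{j=1}^q\mathbf 1\{i\in I_{Z_j}\}\big(W_i(\cdot|Z_j)-Q_i\big).$$
Let $P_i^{-j}$ be the same expression without the $j$-th term. It does not depend on $Z_j$, and $P_i^{-j}\ge Q_i/2$. Hence
$$D(P_i\|P_i^{-j})\le\sum_y\frac{(P_i(y)-P_i^{-j}(y))^2}{P_i^{-j}(y)}\le2\alpha^2\chi\,\mathbf 1\{i\in I_{Z_j}\}.$$
Since $Z_j$ is independent of the other variables $Z_{-j}$,
$$I(Z_j;Y^n)\le I(Z_j;Y^n|Z_{-j})\le2\alpha^2\chi N=\tfrac1{50}\ln d.$$
By Fano's inequality, the guess $\hat Z_j=\arg\max_{z\in G_j}\hat\pi_z$ is wrong with probability at least $0.9$.

**From guessing to estimation.** The count of $Z_j$ is binomial with mean $\mu=\alpha N$, where $\mu^2\ge n\Delta/(200q)$ is large. By Chebyshev's inequality, the count is at least $\mu/2$ with probability at least $0.9$.

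Suppose this happens and the guess is wrong. Then $\hat\pi_{\hat Z_j}\ge\hat\pi_{Z_j}$, while $\pi_{\hat Z_j}=0$ and $\pi_{Z_j}\ge\mu/(2n)$. So some coordinate in $G_j$ has error at least $\mu/(4n)$. Summing over $j$ gives
$$\mathbb E\|\hat\pi-\pi\|_2^2\ge0.8\,q\Big(\frac{\mu}{4n}\Big)^2,\qquad\mathbb E\|\hat\pi-\pi\|_1\ge0.8\,q\,\frac{\mu}{4n}.$$
Substituting the bound on $\mu$ proves the lemma. ∎

### Proof of Lemma 6

**Part 1.** Replace $U_1,\dots,U_m$ by a Poisson number of i.i.d. points, with mean $\lambda=m/8$. The multiplicities of the possible values are then independent.

Let $\theta_y(u)=\mathbb P\{U_{1,y}\ge u_y\}$. Given $U_0=u$, some point reaches $u_y$ in coordinate $y$ with probability $1-e^{-\lambda\theta_y(u)}$. These $k$ events are increasing in the multiplicities. By Harris's inequality, they all occur with probability at least the product of their probabilities.

We have $\mathbb P\{\theta_y(U_0)\le t\}\le t$ for all $t\ge0$. Jensen's inequality therefore shows that $U_0$ is dominated with probability at least
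$$\exp\Big(k\int_0^1\ln(1-e^{-\lambda t})\,dt\Big)\ge\exp\Big(-\frac{\pi^2k}{6\lambda}\Big)\ge e^{-14k/m}.$$
The Poisson sample has more than $m$ points with probability at most $(e/8)^m\le e^{-m}$. Thus $\phi_m(k)\ge e^{-14k/m}-e^{-m}$. This gives the claim, since $14k/m\le m/2$.

**Part 2, $m=2$.** Take any $M=2^{2^k}+1$ points $u_1,\dots,u_M$ in $\mathbb R^k$. Put
$$E(a,a')=\{y:u_{a,y}>u_{a',y}\},\qquad\mathcal E(a)=\{E(a,a'):a'\ne a\}.$$
By the pigeonhole principle, $\mathcal E(a)=\mathcal E(a')$ for some $a\ne a'$. Hence $E(a',a)=E(a,a'')$ for some $a''\ne a$. This set is disjoint from $E(a,a')$, so $u_a\le\max(u_{a'},u_{a''})$. If $a''=a'$, we may replace $a''$ by any third index.

Among $M$ i.i.d. points, some ordered triple of distinct indices is therefore dominated. A union bound gives $\phi_2(k)\ge M^{-3}\ge2^{-6\cdot2^k}$.

**Part 2, $m\ge3$.** The function $\phi_m$ is nonincreasing in $k$ and $\phi_m(0)=1$, so let $k\ge1$. Given $U_1$, define the *class* of a point $u$ to be $\{y:u_y>U_{1,y}\}$. Let $\nu(E)$ be the conditional probability that $U_0$ has class $E$. The set where $U_0$ exceeds $U_1$ is disjoint from the set where $U_1$ exceeds $U_0$. By symmetry,
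$$\mathbb E\sum_{|E|\le k/2}\nu(E)\ge\tfrac12.$$

Condition on the $m$ points $U_0,U_2,\dots,U_m$ all having class $E$. They remain i.i.d., and $U_1$ dominates $U_0$ outside $E$. So, by convexity,
$$\phi_m(k)\ge\phi_{m-1}(\lfloor k/2\rfloor)\,\inf\,\mathbb E\sum_{|E|\le k/2}\nu(E)^m\ge\phi_{m-1}(\lfloor k/2\rfloor)\,2^{-k(m-1)-m}.$$
The last factor is at least $2^{-2km}$. Induction on $m$ finishes the proof. ∎

### Proof of Lemma 8

**The channel $F$.** For $x\in T$, let $\delta_x$ be the distance from $v_x$ to the span of $\{v_z:z\in T\setminus\{x\}\}$. Set $\Lambda(T)=\max_x1/\delta_x$. This is at least 1 and is nondecreasing in $T$.

The variable $\delta_x^2$ has law $\mathrm{Beta}(a,4s-a)$ with $a=(8s-|T|+1)/2\ge3s$. Hence
$$\mathbb E\delta_x^{-8}=\prod_{j=1}^4\frac{4s-j}{a-j}\le16,$$
and $\mathbb E\Lambda^8\le32s$.

There is a vector $v_x^*$ of norm $1/\delta_x$ with $\langle v_x^*,v_z\rangle=\mathbf 1\{x=z\}$ for all $z\in T$. Put $\psi_x(j,\sigma)=8s\,\sigma v^*_{x,j}$. Then $|\psi_x|\le8s\Lambda$. For $z\in T$, the mean of $\psi_x$ under $F(\cdot|z)$ is $\mathbf 1\{x=z\}$.

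**The channel $H$.** Call $T$ *expanding* if every subset of size $u$ occupies at least $24u$ cells. Reveal the $32u$ cells of a given subset one at a time. Each repeats an earlier cell with conditional probability at most $u/(64s)$. So the subset fails with probability at most $2^{32u}(u/64s)^{8u}=(u/4s)^{8u}$.

There are at most $(2es/u)^u\le(4s/u)^{2u}$ subsets of size $u$. Also $(u/4s)^u\le1/(4s)$ for $1\le u\le2s$, by concavity of $u\ln(4s/u)$. Therefore $T$ fails to expand with probability at most $2s(4s)^{-6}\le s^{-5}$.

If $T$ expands, Hall's theorem assigns to each $x\in T$ 24 of its cells, with no cell assigned twice. Extend this arbitrarily to a map $\mathrm{own}$ from all cells to $T$. Let $M_{x,z}$ be the probability that $\mathrm{own}(Y)=x$ under $H(\cdot|z)$, for $x,z\in T$. This matrix is column-stochastic with diagonal entries at least $3/4$. Thus $\|M-\mathrm{Id}\|_{1\to1}\le1/2$ and $\|M^{-1}\|_{1\to1}\le2$.

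**The estimator $\gamma^T$.** If $T$ expands, let $\gamma^T(y)=2M^{-1}e_{\mathrm{own}(y)}$ on outputs of $H$, and let $\Gamma=4$. Otherwise let $\gamma^T=2(\psi_x)_{x\in T}$ on outputs of $F$, and let $\Gamma=32s^2\Lambda$. In both cases $\gamma^T$ is zero on the remaining outputs. Property 2 follows. By independence of $F$ and $H$,
$$\mathbb E\Gamma^2\le16+1024s^4(32s)^{1/4}s^{-5}\le C.$$

**The test $g$.** Let $\beta$ indicate that $V$ fails to expose some $x\in S'\setminus S$ against $S$. Then $\mathbb E\beta\le s\phi$, and $\beta$ is independent of $\Lambda$. Let $\psi'_x$ equal $4\psi_x$ on the copy of $F$ inside $\mathsf{Loc}$ and zero elsewhere. Write $\mathbb E_z$ for the mean under $W(\cdot|z)$, so that $\mathbb E_z\psi'_x=\mathbf 1\{x=z\}$ for $x,z\in T$.

If $\beta=1$, take $g=\sum_{x\in S'\setminus S}\psi'_x$. It has the required means, and $|g|\le32s^2\Lambda$.

If $\beta=0$, let $y_x$ be an output of $V$ that exposes $x$, and take
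$$f(y)=\sum_{x\in S'\setminus S}\frac{4\cdot\mathbf 1\{y=y_x\}}{V(y_x|x)},\qquad g=f-\sum_{z\in S}(\mathbb E_zf)\,\psi'_z.$$
For $z\in S'\setminus S$ we have $\mathbb E_zg=\mathbb E_zf\ge1$. For $z\in S$ we have $\mathbb E_zg=0$ and $0\le\mathbb E_zf\le s\phi$, and Cauchy–Schwarz gives $\mathbb E_zf^2\le4s^2\phi$. Finally $|f|\le4s/\omega$ and $|g-f|\le32s^3\phi\Lambda$. Property 3 follows. ∎

### Proof of Lemma 9

Let $\xi_i\in[0,M]$ be independent. Since $e^t\le1+2t$ on $[0,1]$,
$$\mathbb P\Big\{\sum_i\xi_i>2\,\mathbb E\sum_i\xi_i+Mu\Big\}\le e^{-u}.$$
We apply this with $u=3s\ln d$ to each of the three sums, using Lemma 8.

- For (P1), $M=1$ and the mean is at most $32s\,n^{1/5}$, by Markov's inequality for $\Lambda^8$.
- For (P2), $M=s^Cn^{1/5}$ and the mean is at most $Cn$. Here $Mu\le n$ by the assumption on $n$.
- For (P3), $M=2n^{2/5}$ and the mean is at most $s^Cn\phi$.

There are at most $d^{2s}$ pairs $(S,S')$. The total failure probability is thus at most $3d^{-s}<1$. ∎

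### Proof of Lemma 10

Fix the data and an $s$-set $\mathcal J$ containing them. Define the weighted number of clients missed by $S$ as
$$N(S)=\sum_{i\text{ tame for }S\cup\mathcal J,\ x_i\notin S}\Lambda_i(S\cup\mathcal J).$$

**Localization.** Every summand of $G$ is bounded in absolute value by $M=s^Cn^{1/5}/\omega$. Put $\nu=s^C(n\phi+n^{2/5}\log d)$. Lemma 8 and (P3) give two facts.

- $G(\mathcal J,S)$ has mean 0 and variance at most $\nu$.
- $G(S,\mathcal J)$ has mean at least $N(S)$ and variance at most $\nu+M^2N(S)$. Here we use that at most $N(S)$ tame clients have $x_i\notin S$.

Apply Bernstein's inequality, the bound $\sqrt{2uM^2N}\le N/2+uM^2$, and a union bound. With probability at least $1-2d^se^{-u}$, every $S$ satisfies
$$G(\mathcal J,S)\le\sqrt{2u\nu}+2Mu,\qquad G(S,\mathcal J)\ge\tfrac12N(S)-\sqrt{2u\nu}-3M^2u.$$
The choice of $\hat{\mathcal J}$ ensures that $G(\hat{\mathcal J},\mathcal J)\le\max_SG(\mathcal J,S)$. On the event above, therefore, $N(\hat{\mathcal J})\le4\sqrt{2u\nu}+10M^2u$. Integrating this tail bound gives
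$$\mathbb EN(\hat{\mathcal J})^2\le s^Cn\phi\log d+s^C\omega^{-4}n^{4/5}\log^2d.\tag{1}$$

**Estimation.** Condition on $I$ and on the messages from outside $I$. This determines $\hat{\mathcal J}$, and the messages from $I$ remain independent with laws $\mathsf{Est}_i(\cdot|x_i)$.

For $i\in I$, let $\gamma_i=\gamma_i^{\hat{\mathcal J}}(Y_i)$ if $i$ is tame for $\hat{\mathcal J}$, and let $\gamma_i=0$ otherwise. Let $\bar\gamma_i$ be its conditional mean. Then
$$n(\hat\pi-\pi)=\Big(2\sum_{i\in I}e_{x_i}-\sum_{i=1}^ne_{x_i}\Big)+2\sum_{i\in I}(\gamma_i-\bar\gamma_i)+2\sum_{i\in I}(\bar\gamma_i-e_{x_i}).$$
The first term is a sum of $n$ unit vectors with independent random signs, so its expected squared norm is $n$. The second has expected squared norm at most $Cn$, by (P2) with $S=S'=\hat{\mathcal J}$.

For the third term, consider a client that is tame for $\hat{\mathcal J}\cup\mathcal J$, and hence for $\hat{\mathcal J}$. Its summand is zero if $x_i\in\hat{\mathcal J}$. Otherwise the summand has norm at most $33s^2\Lambda_i(\hat{\mathcal J}\cup\mathcal J)$. Every other client has a summand of norm at most $33s^2n^{1/10}$. By (P1), the third term has norm at most $s^C\big(N(\hat{\mathcal J})+n^{3/10}\log d\big)$.

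Combining these bounds with (1),
$$n^2\,\mathbb E\|\hat\pi-\pi\|_2^2\le Cn+s^Cn\phi\log d+s^C\omega^{-4}n^{4/5}\log^2d.$$
The last term is at most $n$ when $n\ge(s\log d/\omega)^C$. ∎

### Proof of Lemma 11

Fix channels satisfying (P1) and (P2), neither of which involves the filter. Let $\hat\pi^T=\frac1n\sum_{i\text{ tame for }T}\gamma_i^T(Y_i)$. The server outputs $\hat\pi^{\hat S}$, where $\hat S$ minimizes $\max_{S'}\|\hat\pi^S-\hat\pi^{S\cup S'}\|_1$ over $s$-sets $S$.

Let $\mathcal J$ be an $s$-set containing the data, and put $\varepsilon=\max_S\|\hat\pi^{\mathcal J\cup S}-\pi\|_1$. The criterion at $\mathcal J$ is at most $2\varepsilon$. Hence
$$\|\hat\pi^{\hat S}-\pi\|_1\le\|\hat\pi^{\hat S}-\hat\pi^{\hat S\cup\mathcal J}\|_1+\varepsilon\le3\varepsilon.$$

Now $\varepsilon$ is the maximum of at most $(4d)^s$ variables $\langle\tau,\hat\pi^{\mathcal J\cup S}-\pi\rangle$, where $\tau$ is a sign vector on $\mathcal J\cup S$. By (P1), each has mean at most $s^Cn^{-4/5}\log d\le n^{-1/2}$. By Hoeffding's lemma and (P2), each is sub-Gaussian about its mean with variance proxy $C/n$. Therefore $\mathbb E\varepsilon\le C\sqrt{s\log d/n}$. ∎

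### Proof of Corollary 3

The upper bound is part 1 of Theorem 2. For the lower bounds, take $m=\chi=\lceil s/2\rceil$ and $q=\lfloor s/2\rfloor$. Then $\phi_m(k)$ is at least a positive constant depending only on $\kappa$. This follows from part 1 of Lemma 6 if $s\ge112\kappa$, and from part 2 otherwise. Thus $\Delta=\Omega_\kappa(\log d)$, and Lemma 5 applies for $d\ge d_0(\kappa)$. ∎

### Proof of Corollary 4

The upper bounds follow from parts 2 and 3 of Theorem 2. For the lower bounds, suppose that $n\,r(\ell_2,n,b)\le A+1$ for some $n\ge(s\log d)^2$.

**Part 1.** We show that $b\ge\min\{\log^{(3)}d-\log s,\ s+\log^{(4)}d\}-O(1)$. This is trivial if $\log s\ge\frac14\log\log d$. Otherwise, part 2 of Theorem 1 gives
$$4ks+6\cdot2^{k/2^{s-3}}\ge\tfrac12\log\log d.$$
So either $k\ge\log\log d/(16s)$ or $k\ge2^{s-3}(\log^{(3)}d-5)$.

**Part 2.** If $k>s^2/112$, then $k\ge cs\log\log d$ because $s\ge\log\log d$. Otherwise, part 1 of Theorem 1 gives $e^{28k/s}\ge c\log d/(A+2)$, which leads to the same conclusion.

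**Part 3.** Here $L=3+\log\log n\le3+2\log\log d$. Part 3 of Theorem 1 gives $L^{2k}\ge kL^k\ge c\log d/(A+2)$. Hence $k\ge c\log\log d/\log^{(3)}d$. ∎
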